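# Accuracy Certificates at the Optimal Rate for Variational Inequalities with Relatively Strongly Monotone Operators and Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Prox methods converge fast for relatively strongly monotone operators, but their error bounds rely on a constant $\mu$ that operator evaluations cannot confirm. We ask how much more it costs to prove the accuracy to someone who accepts only that the operator is monotone. The answer is a constant factor. For any Bregman divergence and any modulus $L(\cdot)$ of generalized relative smoothness, we construct an accuracy certificate with residual $\varepsilon$ from $O\big(1+\mu^{-1}\int_{\varepsilon/32}^{\mu\Delta}L(t)\,dt/t\big)$ evaluations, where $\Delta$ is the Bregman diameter. The method knows neither $\mu$ nor $L(\cdot)$. Its new ingredient is a second Mirror Prox pass that is repelled from the output of the first. For every modulus with $tL(t)$ nondecreasing we prove a matching lower bound, which holds even for deterministic methods that know all parameters and certify nothing.

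## Introduction

Let $X$ be a compact convex subset of a finite-dimensional space $E$, and let $g:X\to E^*$ be monotone. The Minty variational inequality asks for $x_*\in X$ with
$$\langle g(x),x_*-x\rangle\le 0\qquad\forall x\in X.\tag{1}$$
Let $V$ be a Bregman divergence, and put $S(x,y)=V(x,y)+V(y,x)$ and $\Delta=\max_{X\times X}S$. The operator is *$\mu$-relatively strongly monotone* if
$$\langle g(x)-g(y),x-y\rangle\ge\mu S(x,y)\qquad\forall x,y\in X.\tag{2}$$
A nonincreasing function $L:(0,\infty)\to[0,\infty]$ is a *smoothness modulus* of $g$ if, whenever $L(t)<\infty$,
$$\langle g(y)-g(z),x-z\rangle\le L(t)\big(V(x,z)+V(z,y)\big)+t\qquad\forall x,y,z\in X.\tag{3}$$

Ablaev, Titov, Stonyakin, Alkousa and Gasnikov [1], building on [2, 3], study (1) under (2) and (3) for one value $t=\delta$. Their Algorithm 3 adapts to $L(\delta)$ and reduces $V(x_*,z_k)$ linearly to the level $O(\delta/\mu)$. The constant $\mu$ enters both the step and the error bound. However, evaluating $g$ at finitely many points generally bounds $\mu$ only from above, and with an overestimate the error bound is unjustified.

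There is a standard guarantee that does not involve $\mu$. An *accuracy certificate* [4] is a finite family $\mathcal C=(\lambda_k,y_k)$ with $y_k\in X$, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Its *residual* is
$$\operatorname{Res}(\mathcal C)=\max_{x\in X}\sum_k\lambda_k\langle g(y_k),y_k-x\rangle .$$
The residual is computed by one linear maximization over $X$. It bounds the error in (1) for every monotone operator with the observed values. Our question is the following.

> *Under (2) and (3), can a certificate be obtained as quickly as an approximate solution?*

Closeness to the solution does not give a comparable residual. For $g(x)=x$ on $[-1,1]$, points in $[r,2r]$ have squared error $O(r^2)$, but every certificate built from them has residual at least $r$. Such a square-root loss is harmless under linear convergence, so the Euclidean Lipschitz case is easy. For non-smooth operators it changes the rate.

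The general dimension-free bound for certificates known to us is that of Universal Mirror Prox [5, 6], of order $L(\varepsilon/2)\Delta/\varepsilon$, which gains nothing from (2). The restarted methods of [1, 6] require $\mu$. For convex minimization, Juditsky and Nesterov [7] adapt to unknown uniform convexity under a fixed budget, up to a logarithmic factor, and leave open adaptation for a prescribed accuracy. Guigues, Liang and Monteiro [8] adapt to $\mu$ up to a logarithmic factor. Jiang, Tang and Zhang [9] obtain optimal parameter-free rates for minimization, with a certificate that bounds the gap through the growth condition.

Section 1 recalls what a certificate provides. Section 2 introduces the two passes, Section 3 gives the adaptive method, and Section 4 proves the lower bound. The contributions are these.

- We certify accuracy $\varepsilon$ at the strongly monotone rate, for any modulus and any Bregman divergence, without knowing $\mu$ or $L(\cdot)$ (Theorem 2). For $L(t)=H^2/t$ the cost is of order $H^2/(\mu\varepsilon)$ instead of $H^2\Delta/\varepsilon^2$.
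- We show that the worst-case costs of solving and of certifying are both of order $\mu^{-1}\int_\varepsilon^{\mu\Delta}L(t)\,dt/t$, for each modulus with $tL(t)$ nondecreasing (Theorem 3).
- We answer the fixed-accuracy question of [7] in the deterministic Euclidean case, with no logarithmic loss and no function values (Corollary 2).

We now fix the prox-setup. As in [1], the function $d$ is convex and continuously differentiable on $E$, and
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$
Strong convexity of $d$ is not assumed. We assume $\Delta>0$ and that a pair $x',x''\in X$ with $S(x',x'')=\Delta$ is given. This pair depends only on $X$ and $d$. Ties in minimizations are broken arbitrarily. If $\varphi=cd+(\text{affine})$ with $c\ge0$, and $u$ minimizes $\varphi$ on $X$, the optimality condition gives
$$\varphi(x)\ge\varphi(u)+cV(x,u)\qquad\forall x\in X.\tag{4}$$

## 1 Accuracy Certificates for Saddle Point Problems and Variational Inequalities

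To a certificate $\mathcal C=(\lambda_k,y_k)$ we attach
$$\bar y=\sum_k\lambda_ky_k,\qquad U_{\mathcal C}(x)=\sum_k\lambda_kV(x,y_k),\qquad \hat y\in\arg\min_X U_{\mathcal C}.$$
The function $U_{\mathcal C}$ is nonnegative and equals $d$ plus an affine function. Hence (4) gives
$$V(x,\hat y)\le U_{\mathcal C}(x)\le\Delta\qquad\forall x\in X.\tag{5}$$

Parts (a)–(c) of the next lemma are standard, cf. [4], and do not use (2) or (3).

**Lemma 1.** *Let $\operatorname{Res}(\mathcal C)\le\varepsilon$.*

*(a) We have $\max_{x\in X}\langle g(x),\bar y-x\rangle\le\varepsilon$.*

*(b) Let $X=Q_1\times Q_2$ and $g=(f'_u,-f'_v)$ for a convex-concave function $f(u,v)$. Then $\bar y=(\bar u,\bar v)$ satisfies $\sup_v f(\bar u,v)-\inf_u f(u,\bar v)\le\varepsilon$.*

*(c) Let $f(x)=\max_v\Psi(x,v)=\Psi(x,v(x))$ with $\Psi$ convex-concave, and let $g(x)\in\partial_x\Psi(x,v(x))$. Then $\bar v=\sum_k\lambda_kv(y_k)$ satisfies $f(\bar y)-\inf_{x\in X}\Psi(x,\bar v)\le\varepsilon$.*

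*(d) If (2) holds and $x_*$ solves (1), then $V(x_*,\hat y)+V(\bar y,x_*)\le\varepsilon/\mu$.*

*Proof.* The quantity $\langle g(y_k),y_k-x\rangle$ is at least $\langle g(x),y_k-x\rangle$ in case (a), at least $f(u_k,v)-f(u,v_k)$ in case (b), and at least $f(y_k)-\Psi(x,v(y_k))$ in case (c). Average over $k$ and apply Jensen's inequality.

For (d), take $y\in X$ and $x_\tau=x_*+\tau(y-x_*)$ with $0<\tau<1$. By (1), $\langle g(x_\tau),y-x_*\rangle\ge0$. Therefore
$$(1-\tau)\langle g(y),y-x_*\rangle\ge\langle g(y)-g(x_\tau),y-x_\tau\rangle\ge\mu S(y,x_\tau).$$
Let $\tau\to0$ and average over $y=y_k$ to get $\mu\sum_k\lambda_kS(y_k,x_*)\le\varepsilon$. Now use (5) and the convexity of $V(\cdot,x_*)$. ∎

**Remark 1.** Suppose that $d$ is 1-strongly convex and $\|g(x)-g(y)\|_*\le H\|x-y\|^\nu$ with $0\le\nu\le1$. Then, as in [6],
$$L(t)=H^{\frac2{1+\nu}}\,t^{-\frac{1-\nu}{1+\nu}}\tag{6}$$
is a smoothness modulus. Indeed, the weighted AM–GM inequality gives $Ha^\nu b\le\frac\nu2L(t)a^2+\frac12L(t)b^2+\frac{1-\nu}2t$ for $a,b\ge0$.

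## 2 Forward and Backward Mirror Prox for Relatively Strongly Monotone Operators

Let $m>0$ be a guess for the strong monotonicity constant, and let $M>0$. The *forward step* from $z$ is the step of [1, Algorithm 3] and [2], with $m$ in place of $\mu$:
$$\begin{aligned}
w&=\arg\min_{x\in X}\{\langle g(z),x\rangle+MV(x,z)\},\\
z^+&=\arg\min_{x\in X}\{\langle g(w),x\rangle+MV(x,z)+mV(x,w)\}.
\end{aligned}\tag{7}$$

The *backward step* uses the function $U=U_{\mathcal F}$ of an earlier certificate $\mathcal F$, with a negative sign. Put $\psi(x)=(M+m)V(x,z)-mU(x)$ and
$$w=\arg\min_{x\in X}\{\langle g(z),x\rangle+\psi(x)\},\qquad z^+=\arg\min_{x\in X}\{\langle g(w),x\rangle+\psi(x)\}.\tag{8}$$
Since $\psi=Md+(\text{affine})$, these are ordinary prox-steps. The term $-mU$ pushes the iterates away from the points of $\mathcal F$.

**Algorithm 1** (forward or backward pass).

*Input:* $m>0$, $\delta>0$ and, for a backward pass, a certificate $\mathcal F$.

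1. Let $J=J(m)$ be the least integer $J\ge0$ with $4^{J+1}\delta\ge m\Delta$. Set $k=0$ and $A_0=1$. Take $z_0=x'$ (forward) or $z_0\in\arg\min_XU_{\mathcal F}$ (backward).
2. Run the stages $j=J,\dots,0$ (forward) or $j=0,\dots,J$ (backward). At the start of stage $j$, set $M=m$ and $T=4A_k$. While $A_k<T$, do the following.
   - Compute $w,z^+$ from $z=z_k$ by (7) or (8), respectively, and test
   $$\langle g(z)-g(w),z^+-w\rangle\le M\big(V(w,z)+V(z^+,w)\big)+2^j\delta.\tag{9}$$
   - If (9) fails, double $M$.
   - If (9) holds, set $w_k=w$, $z_{k+1}=z^+$, $M_k=M$, $\delta_k=2^j\delta$ and $A_{k+1}=A_k(1+m/M)$, and increase $k$ by one.
3. Let $K$ be the final value of $k$. For $0\le k<K$ put
$$\alpha_k=\frac{A_{k+1}-A_k}{A_K}\ \text{ (forward)},\qquad \alpha_k=\frac1{A_k}-\frac1{A_{k+1}}\ \text{ (backward)}.$$

*Output:* the certificate $(\lambda_k,w_k)$ with $\lambda_k=\alpha_k/\sum_i\alpha_i$.

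Reversing a schedule in order to make gradients small is familiar from mirror duality in smooth convex minimization [10]. No result of that theory is used here.

**Lemma 2.** *A pass evaluates $g$ at most $5\sum_{j=0}^{J(m)}\max\{1,2L(2^j\delta)/m\}$ times.*

*Proof.* By (3), the test can fail only if $M<L(2^j\delta)$. So the largest $M$ in stage $j$ equals $nm$, where $n$ is a power of two and $n\le\max\{1,2L(2^j\delta)/m\}$. Since $(1+1/n)^{2n}\ge4$, the stage has at most $2n$ accepted steps, costing two evaluations each. It has $\log_2n\le n$ rejected steps, costing one additional evaluation each. ∎

**Lemma 3.** *For all $x\in X$, the output $\mathcal F=(\lambda_k,w_k)$ of a forward pass satisfies*
$$\sum_k\lambda_k\langle g(w_k),w_k-x\rangle\le mU_{\mathcal F}(x)+4\delta,\tag{10}$$
*and the output $\mathcal B=(\xi_i,y_i)$ of a backward pass with input $\mathcal F$ satisfies*
$$\sum_i\xi_i\langle g(y_i),y_i-x\rangle\le m\sum_i\xi_iU_{\mathcal F}(y_i)+4\delta.\tag{11}$$

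The right side of (10) can be of order $m\Delta$ at distant points $x$. The right side of (11) does not depend on $x$, which is the purpose of the backward pass.

*Proof.* We use the notation of Algorithm 1 for both passes. Each stage multiplies $A_k$ by at least 4. The stages with labels at least $j$ are followed by $j$ stages in a forward pass, and preceded by $j$ stages in a backward pass. In both cases their total $\alpha$-weight is at most $4^{-j}$. Hence
$$\sum_k\alpha_k\delta_k\le2\delta,\qquad\sum_k\alpha_k=1-\frac1{A_K}\ge\frac34,\qquad\frac{m\Delta}{A_K}\le\delta.\tag{12}$$
For an accepted step, write
$$\langle g(w),w-x\rangle=\langle g(w),z^+-x\rangle+\langle g(z),w-z^+\rangle+\langle g(z)-g(w),z^+-w\rangle.\tag{13}$$

*Forward pass.* Applying (4) to (7) gives
$$\begin{aligned}
\langle g(w),z^+-x\rangle&\le MV(x,z)+mV(x,w)-(M+m)V(x,z^+)-MV(z^+,z),\\
\langle g(z),w-z^+\rangle&\le M\big(V(z^+,z)-V(w,z)-V(z^+,w)\big).
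\end{aligned}$$
With (9) and (13), this yields
$$\langle g(w_k),w_k-x\rangle-mV(x,w_k)\le M_kV(x,z_k)-(M_k+m)V(x,z_{k+1})+\delta_k.$$
We have $\alpha_kM_k=mA_k/A_K$ and $\alpha_k(M_k+m)=mA_{k+1}/A_K$. So the $\alpha$-weighted sum of the right sides telescopes, and by (12) it is at most $mV(x,z_0)/A_K+2\delta\le3\delta$. Dividing by $\sum_k\alpha_k$ gives (10).

*Backward pass.* Applying (4) to (8) gives
$$\begin{aligned}
\langle g(w),z^+-x\rangle&\le\psi(x)-\psi(z^+)-MV(x,z^+),\\
\langle g(z),w-z^+\rangle&\le\psi(z^+)-\psi(w)-MV(z^+,w).
\end{aligned}$$
Combine these with (9), (13) and the inequality $MV(w,z)-\psi(w)\le mU(w)$. We obtain
$$\langle g(w_k),w_k-x\rangle-mU(w_k)\le(M_k+m)V(x,z_k)-M_kV(x,z_{k+1})-mU(x)+\delta_k.$$
Now $\alpha_k(M_k+m)=m/A_k$ and $\alpha_kM_k=m/A_{k+1}$. The $\alpha$-weighted sum of the right sides is therefore at most
$$mV(x,z_0)-m\Big(1-\frac1{A_K}\Big)U(x)+2\delta\le\frac{mU(x)}{A_K}+2\delta\le3\delta,$$
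by (5) and (12). Dividing by $\sum_k\alpha_k$ gives (11). ∎

Strong monotonicity is used only to compare the points of the two passes, and it need only hold up to an additive error.

**Theorem 1.** *Suppose that*
$$\langle g(x)-g(y),x-y\rangle\ge\mu S(x,y)-4\delta\qquad\forall x,y\in X.\tag{14}$$
*If $m\le\mu/3$, the certificate $\mathcal B$ of Lemma 3 has $\operatorname{Res}(\mathcal B)\le16\delta$.*

*Proof.* Put
$$W=\sum_i\xi_iU_{\mathcal F}(y_i)=\sum_{i,k}\xi_i\lambda_kV(y_i,w_k).$$
Average (10) over $x=y_i$ with weights $\xi_i$, average (11) over $x=w_k$ with weights $\lambda_k$, and add. Together with (14), this gives
$$\mu W-4\delta\le\sum_{i,k}\xi_i\lambda_k\langle g(y_i)-g(w_k),y_i-w_k\rangle\le2mW+8\delta.$$
Hence $mW\le(\mu-2m)W\le12\delta$. By (11), $\operatorname{Res}(\mathcal B)\le mW+4\delta\le16\delta$. ∎

## 3 Adaptive Certification without the Strong Monotonicity Constant

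Since the residual is computable, an unsuccessful guess $m$ is detected. We then halve it, in the manner of [11].

**Algorithm 2** (adaptive certification).

*Input:* $\varepsilon>0$.

1. Set $\delta=\varepsilon/16$ and $m=\big(\langle g(x')-g(x''),x'-x''\rangle+4\delta\big)/\Delta$.
2. Run a forward pass to get $\mathcal F$, then a backward pass with input $\mathcal F$ to get $\mathcal B$.
3. If $\operatorname{Res}(\mathcal B)\le\varepsilon$, stop. Otherwise halve $m$ and return to step 2.

*Output:* $\mathcal B$.

**Theorem 2.** *Let $g$ be monotone with smoothness modulus $L$, where $L(\varepsilon/32)<\infty$. Let $\mu\ge\varepsilon/(4\Delta)$ be any number satisfying (14) with $\delta=\varepsilon/16$; in particular, (2) suffices. Then Algorithm 2 returns a certificate with residual at most $\varepsilon$ after at most*
$$102+\frac{520}{\mu}\int_{\varepsilon/32}^{\mu\Delta}\frac{L(t)}t\,dt\tag{15}$$
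*evaluations of $g$.*

*Proof.* By (14), the first guess is at least $\mu$. By Theorem 1, the method stops no later than at the first guess $m\le\mu/3$. So every guess used exceeds $\mu/6$.

Write $L_j=L(2^j\delta)$. By Lemma 2, the guess $m$ costs at most $10\sum_{j\le J(m)}\max\{1,2L_j/m\}$ evaluations. We first remove the maximum. Applying (3) with $x=y=x'$ and $z=x''$ shows that every guess satisfies
$$m\Delta\le L_j\Delta+(2^j+4)\delta\qquad\forall j\ge0.$$
Suppose that $m\Delta\ge16\delta$ and $j\le J(m)$. Minimality of $J(m)$ gives $4^j\delta\le m\Delta$, so $2^j\delta\le\sqrt{m\Delta\delta}\le m\Delta/4$. Also $4\delta\le m\Delta/4$. Hence $m\le2L_j$, and the maximum equals $2L_j/m$.

The other guesses satisfy $2\delta/3<m\Delta<16\delta$. There are at most five of them, and each has $J(m)\le1$. Including the two evaluations in step 1, the total cost is at most
$$102+20\sum_m\frac1m\sum_{j\le J(m)}L_j .$$

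Each interval $(2^i\mu/6,\,2^i\mu/3]$ with $i\ge0$ contains at most one guess. That guess satisfies $m\le4^{\lfloor i/2\rfloor}\mu$, so $J(m)\le J(\mu)+i/2$. Since $L_j$ is nonincreasing,
$$20\sum_m\frac1m\sum_{j\le J(m)}L_j\le\frac{120}\mu\sum_{i\ge0}2^{-i}\Big(1+\frac i2\Big)\sum_{j\le J(\mu)}L_j=\frac{360}\mu\sum_{j\le J(\mu)}L_j.$$
Finally, $L_j\ln2\le\int_{2^{j-1}\delta}^{2^j\delta}L(t)\,dt/t$, while $2^{J(\mu)}\delta\le\mu\Delta$ and $360/\ln2<520$. ∎

**Remark 2.** Every monotone operator satisfies (14) with $\mu=\varepsilon/(4\Delta)$. So Algorithm 2 always stops within $O(1+L(\varepsilon/32)\Delta/\varepsilon)$ evaluations, whether or not (2) holds.

**Corollary 1.** *Let (2) hold and $\varepsilon\le\mu\Delta$.*

*(a) If (3) holds for one pair $(L,\delta_0)$, as in [1], and $\varepsilon\ge32\delta_0$, then Algorithm 2 needs $O\big(1+\frac L\mu\ln\frac{32\mu\Delta}\varepsilon\big)$ evaluations.*

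*(b) For the Hölder modulus (6), it needs*
$$O\left(1+\frac{H^{\frac2{1+\nu}}}{\mu\,\varepsilon^{\frac{1-\nu}{1+\nu}}}\min\Big\{\frac1{1-\nu},\ \ln\frac{32\mu\Delta}\varepsilon\Big\}\right)$$
*evaluations. In both cases $V(x_*,\hat y)\le\varepsilon/\mu$.*

*Proof.* Evaluate the integral in (15), taking $L(t)=L$ for $t\ge\delta_0$ in case (a), and apply Lemma 1(d). ∎

Part (a) reaches the level $O(\delta_0/\mu)$ of [1, Theorem 3] at the same order of cost, with $\Delta$ replacing the initial divergence inside the logarithm. It also returns a certificate and does not use $\mu$.

**Corollary 2.** *Let $d=\frac12\|\cdot\|_2^2$, and let $g$ be a subgradient selection of a convex function $f$ with $\|g\|_2\le G$. Suppose that*
$$\langle g(x)-g(y),x-y\rangle\ge\kappa\|x-y\|_2^\rho\qquad\forall x,y\in X$$
*for some $\kappa>0$ and $\rho\ge2$. Without knowing $G$, $\kappa$ or $\rho$, Algorithm 2 stops after*
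$$O\big(1+G^2\kappa^{-2/\rho}\varepsilon^{-2(\rho-1)/\rho}\big)$$
*subgradient evaluations, and $f(\bar y)-\min_Xf\le\varepsilon$.*

*Proof.* By Remark 1, $L(t)=4G^2/t$ is a modulus. Define $r_0$ by $\kappa r_0^\rho=\varepsilon/4$, and put
$$\mu_0=\kappa r_0^{\rho-2}=\kappa^{2/\rho}(\varepsilon/4)^{1-2/\rho}.$$
Considering $r\ge r_0$ and $r\le r_0$ separately gives $\kappa r^\rho\ge\mu_0r^2-\varepsilon/4$. Apply Theorem 2 with $\mu=\max\{\mu_0,\varepsilon/(4\Delta)\}$, and Lemma 1(c) with $\Psi(x,v)=f(x)$. ∎

**Remark 3.** This is the order shown in [7] to be optimal when the parameters are known. If $f=\max_v\Psi(\cdot,v)$, Lemma 1(c) also gives an $\varepsilon$-optimal dual point at the same cost. The dual recovery in [7, Section 4] assumes that every $\Psi(\cdot,v)$ is uniformly convex. Here these functions may be affine.

## 4 A Matching Lower Bound under Generalized Smoothness

In this section $d=\frac12\|\cdot\|^2$ with the Euclidean norm, so $S(x,y)=\|x-y\|^2$. A deterministic method evaluates $g$ at adaptively chosen points of $X$ and then outputs a point. Put
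$$I=\frac1\mu\int_\varepsilon^{\mu\Delta}\frac{L(t)}t\,dt .$$

The hard operators are built from running minima. Fix distinct coordinate indices $i_1,\dots,i_n$. For $a>0$ and $x\ge0$, define
$$q_0=a,\qquad q_l=\min\{a,x_{i_1},\dots,x_{i_l}\},\qquad P_a(x)=\sum_{l=1}^n(q_l-q_{l-1})\,\mathbf e_{i_l}.$$

**Lemma 4.** *On the nonnegative orthant, $P_a$ is monotone and*
$$\|P_a(x)-P_a(y)\|\le2\min\{\|x-y\|,a\}.$$

*Proof.* Put $p_l=q_l-q_{l-1}\le0$ and $r_l=x_{i_l}-q_l\ge0$, so that $p_lr_l=0$. Mark the same quantities for $y$ by primes. Then $(p_l-p_l')(r_l-r_l')\ge0$. With $u_l=q_l-q_l'$ and $u_0=0$, it follows that
$$\langle P_a(x)-P_a(y),x-y\rangle\ge\sum_l(u_l-u_{l-1})u_l\ge\frac12\sum_l(u_l-u_{l-1})^2=\frac12\|P_a(x)-P_a(y)\|^2.$$
So $P_a$ is monotone and 2-Lipschitz. Moreover, $\|P_a(x)\|\le\|P_a(x)\|_1=a-q_n\le a$. ∎

**Theorem 3.** *Let $L:(0,\infty)\to(0,\infty)$ be nonincreasing with $tL(t)$ nondecreasing. Let $L(\mu\Delta)\ge48\mu$ and $0<\varepsilon\le4^{-6}\mu\Delta$. There are an integer $N\ge I/(4\cdot10^5)$ and a compact convex set $X\subset\mathbb R^{3N}$ with $\max S=\Delta$ such that the following holds. For every deterministic method making at most $N$ evaluations, there is an operator satisfying (2) and (3) on which the output $\hat x$ has $V(x_*,\hat x)>\varepsilon/\mu$.*

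*Proof.* **Step 1: parameters.** Let $t_j=4^{j+6}\varepsilon$ for $j=0,\dots,R$, where $R$ is the largest index with $t_R\le\mu\Delta$. Put
$$\ell_j=L(t_j),\qquad a_j=\sqrt{t_j/\ell_j},\qquad Q=\frac1{16\mu}\sum_{j=0}^R\ell_j,\qquad N=\lfloor Q/3\rfloor .$$
Then $a_{j+1}\ge2a_j$. Since $\ell_0\ge48\mu$, we have $Q\ge3$ and $N\ge Q/6$. Using $L(t)\le t_0\ell_0/t$ for $t\le t_0$, we get
$$\mu I\le4^6\ell_0+\ln4\sum_j\ell_j\le4098\cdot16\mu Q\le4\cdot10^5\mu N.$$
Take $X=\{x\in\mathbb R^{3N}:x\ge0,\ \|x\|^2\le\Delta/2\}$, which has $\max S=\Delta$.

**Step 2: the operators.** The function
$$\omega(r)=\inf_{t>0}\big\{L(t)r+\sqrt{tL(t)}\big\},\qquad r\ge0,$$
is nonnegative, nondecreasing and concave. It satisfies
$$\ell_ja_j\le\omega(a_j)\le2\ell_ja_j,\qquad \omega(r)\ge4\mu r\quad(0\le r\le\sqrt\Delta).\tag{16}$$
The upper bound follows by taking $t=t_j$. For the first lower bound, keep the first summand when $t\le t_j$ and the second when $t\ge t_j$. For the last bound, do the same with the threshold $\mu\Delta$.

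Let $\Phi$ be the piecewise linear function through $(0,0)$ and the points $(a_j,\omega(a_j)/8)$, constant after $a_R$. It is concave and nondecreasing, and $\Phi\le\omega/8$. Hence $\Phi(r)=\sum_jb_j\min\{r,a_j\}$ with $b_j\ge0$. For a list $i_1,\dots,i_{2N}$ of distinct indices, define
$$g(x)=\mu x+\sum_jb_jP_{a_j}(x).$$
By Lemma 4, $g$ satisfies (2). For $y,z\in X$ and $r=\|y-z\|$, Lemma 4 and (16) give
$$\|g(y)-g(z)\|\le\mu r+2\Phi(r)\le\omega(r)/2.\tag{17}$$
With $h=\|x-z\|$, it follows that for every $t>0$
$$\langle g(y)-g(z),x-z\rangle\le\tfrac12L(t)rh+\tfrac12\sqrt{tL(t)}\,h\le\tfrac12L(t)(r^2+h^2)+t.$$
This is (3).

**Step 3: the solution.** Define $s_0=a_R>s_1>\dots>s_{2N}>0$ by
$$\Phi(s_l)+\mu s_l=\Phi(s_{l-1}),$$
and put $x_*=\sum_{l=1}^{2N}s_l\mathbf e_{i_l}$. At this point the running minima for $a=a_j$ are $q_l=\min\{a_j,s_l\}$, so $g(x_*)=0$. Also
$$\mu\|x_*\|^2\le s_0\sum_{l\ge1}\mu s_l\le a_R\Phi(a_R)\le t_R/4\le\mu\Delta/4.$$
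Thus $x_*$ lies in $X$ and solves (1).

We claim that $s_{2N}>a_0/e$. The recursion gives $\int_{s_l}^{s_{l-1}}\Phi'(s)\,ds/s\le\mu$ for each $l$, so
$$\int_{s_{2N}}^{a_R}\frac{\Phi'(s)}s\,ds\le2N\mu<Q\mu.$$
On the other hand, $\Phi$ is linear on $[0,a_0]$, and the intervals $(a_j,2a_j)$ are disjoint. Integration by parts and (16) give
$$\int_{a_0/e}^{a_R}\frac{\Phi'(s)}s\,ds=\int_{a_0}^\infty\frac{\Phi(s)}{s^2}\,ds\ge\sum_j\frac{\Phi(a_j)}{2a_j}\ge Q\mu.$$
This proves the claim.

**Step 4: a resisting oracle.** Following the technique of [12], we choose the list while the method runs. We may assume that it makes exactly $N$ queries. At the $l$-th query $x$, let $i_l$ minimize $x_i$ over the indices not yet chosen. For every continuation of the list and every $a$, the running minimum at $x$ is constant from position $l$ onward. So $g(x)$ is determined by $i_1,\dots,i_l$.

After $N$ queries, split the $2N$ unused indices into two groups of size $N$, and complete the list with either group. The two operators agree on all queries, so the method returns the same $\hat x$ for both. Their solutions are at squared distance $2\sum_{l>N}s_l^2\ge2Na_0^2/e^2$. For one of them, since $N\ge\ell_0/(96\mu)$,
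$$V(x_*,\hat x)\ge\frac{Na_0^2}{4e^2}\ge\frac{t_0}{384e^2\mu}=\frac{4096}{384e^2}\cdot\frac\varepsilon\mu>\frac\varepsilon\mu.\qquad∎$$

**Corollary 3.** *Under the assumptions of Theorem 3, consider all dimensions and prox-setups with Bregman diameter $\Delta$, and all operators satisfying (2) and (3). Both of the following tasks have deterministic worst-case complexity $\Theta(I)$, with absolute constants:*

- *finding $\hat x$ with $V(x_*,\hat x)\le\varepsilon/\mu$, when $\mu$ and $L(\cdot)$ are known;*
- *finding a certificate with residual at most $\varepsilon$, when neither is known.*

*Proof.* By Lemma 1(d), a solution of the second task solves the first, so Theorem 3 bounds both from below. For the upper bound, monotonicity of $tL(t)$ gives
$$\int_{\varepsilon/32}^\varepsilon\frac{L(t)}t\,dt\le31L(\varepsilon)\le62\int_\varepsilon^{2\varepsilon}\frac{L(t)}t\,dt\le62\mu I.$$
Since $I\ge1$, the bound (15) is $O(I)$. ∎

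**Remark 4.** The condition on $tL(t)$ holds for the moduli (6) and for their sums. For (6), taking $t=Hr^{1+\nu}$ gives $\omega(r)\le2Hr^\nu$. By (17), the hard operators are then Hölder continuous with constant $H$ in the ordinary sense.

## Conclusion

For the variational inequalities of [1], accuracy can be certified from monotonicity alone at the rate that relative strong monotonicity allows. The forward pass gives an inequality whose error grows with the divergence from its iterates. The backward pass makes that error uniform over $X$, and strong monotonicity between the two passes makes it small. The resulting bound is optimal up to absolute constants for every modulus covered by Theorem 3.

The results count operator evaluations and assume a compact set, exact prox-steps and a known pair attaining $\Delta$. The lower bound concerns deterministic methods in large dimension. The prox-function is fixed in advance, so for saddle point problems the method adapts to a common multiple of the two strong convexity constants but not to their ratio.

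## References

1. Ablaev, S.S., Titov, A.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Some adaptive first-order methods for variational inequalities with relatively strongly monotone operators and generalized smoothness. arXiv:2207.09544 (2022)
2. Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572 (2020)
3. Jin, Y., Sidford, A., Tian, K.: Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640 (2022)
4. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
5. Nemirovski, A.: Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229–251 (2004)
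6. Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)
7. Juditsky, A., Nesterov, Yu.: Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792 (2014)
8. Guigues, V., Liang, J., Monteiro, R.D.C.: Universal subgradient and proximal bundle methods for convex and strongly convex hybrid composite optimization. arXiv:2407.10073 (2024)
9. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
10. Kim, J., Park, C., Ozdaglar, A., Diakonikolas, J., Ryu, E.K.: Mirror duality in convex optimization. arXiv preprint (2023)
11. Nesterov, Yu.: Gradient methods for minimizing composite functions. Math. Program. 140, 125–161 (2013)
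12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
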